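# Sparsifying Database Graphs for Sequential Pattern Mining

Claude

*Autonomous unpublished manuscript*

### A New Problem and Tight Bounds

**Abstract.** A database graph attaches a transaction database to each vertex of a network, and its paths induce sequences of transactions. Lei, Chu and Wang mine sequential patterns in such a graph by sampling these sequences. We ask whether one can sample the *transactions* instead, obtaining a small database graph with nearly the same pattern frequencies. This is always possible, with a size independent of the input graph. Suppose that paths have $h$ vertices and transactions have at most $w$ items. Then $O(h^3w/\varepsilon^2)$ reweighted transactions preserve every frequency to within $\varepsilon$. We prove a matching lower bound when $1/\varepsilon$ is at most polynomial in $hw$. Keeping the form of a graph therefore costs a factor of order $h$ over storing a sample of sequences. For layered graphs this cost disappears, and the tight bound is $\Theta(h^2w/\varepsilon^2)$. Both upper bounds come with algorithms.

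**Keywords:** Database Graph · Sequential Pattern Mining · Sparsification

## 1 Introduction

The vertices of a network often carry whole collections of records, such as the posts of a user or the topics of a paper. Lei et al. (2018) model such networks as *database graphs*. Choosing a path, and one transaction at each of its vertices, gives a transaction sequence. The mining task is to find the patterns contained in the largest fractions of these sequences.

For an ordinary transaction database, sampling has a convenient property: the sample is again a transaction database. Any program written for the original data runs on it unchanged. A sample of transaction sequences lacks this property. If its transactions are put back on their vertices, they combine into sequences that were never sampled, and these may dominate the counts.

This leads to a natural question. *Can we delete all but a few transactions of a database graph, and repeat the survivors suitably, so that all pattern frequencies are nearly unchanged? How many must survive?* We call the result a *sparsifier*. Write $h$ for the number of vertices of a path and $w$ for the maximum number of items in a transaction. Our contributions are as follows.

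First, we prove that some graphs need $\Omega(h^3w/\varepsilon^2)$ transactions. A uniform sample of $O(hw/\varepsilon^2)$ sequences already estimates all frequencies, and it involves only $O(h^2w/\varepsilon^2)$ transactions. For large $h$, no reweighting can turn such a sample into a sparsifier of these graphs.

Second, we give a sampling method that attains $O(h^3w/\varepsilon^2)$ on every database graph. Its frequencies are exactly unbiased, and it never reads the items.

Last, we show that $\Theta(h^2w/\varepsilon^2)$ is the right bound for layered graphs. The proof rests on a variance inequality for arbitrary Markov chains, whose constant does not depend on the length of the chain.

Section 2 discusses earlier work. Section 3 states the problem and proves the lower bounds. Sections 4 and 5 treat general and layered graphs, respectively, and Section 6 concludes. We have not optimized constants.

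## 2 Related Work

We know of no earlier bound on sparsifiers of database graphs. The nearest results concern sequential pattern mining and sampling.

### 2.1 Sequential Pattern Mining

Lei et al. (2018) introduced sequential pattern mining in database graphs; see also the journal version (Lei et al. 2020). Their sample has $O(h|I|/(a\varepsilon^2))$ sequences, where $I$ is the item set and $a\le1$ measures how evenly sequences are spread over paths. Campagna and Pagh (2010) had sampled label sequences from acyclic graphs. Both methods output sequences.

Sasaki and Karras (2024) sample the starting vertices of path patterns. They leave the graph intact, noting that accuracy would otherwise be hard to guarantee.

### 2.2 Sampling Methods

Sampling for itemset mining goes back to Toivonen (1996). Riondato and Upfal (2012) showed that the sample size depends on transaction length and not on the number of items. Servan-Schreiber et al. (2018) proved a counterpart for sequences. Liberty et al. (2016) proved nearly matching space lower bounds for itemset sketches. Our Lemma 2 follows their idea of using some items to address groups of rows.

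When each object consists of several sampled parts, counts depend nonlinearly on the sample. This is the familiar obstacle to sampling the inputs of a join (Chaudhuri et al. 1999).

The closest work is that of Kapralov et al. (2022). They reweight $\tilde O(|V|/\varepsilon^2)$ edges to preserve the cuts of constant-size motifs. They repeatedly subsample unimportant edges and apply a martingale inequality, and Section 4 follows this outline. Our size is independent of $|V|$, and we determine its dependence on $h$.

Anari et al. (2022) reweight a few elements of a ground set in order to draw one sample from a distribution on $h$-sets. They need only the initial marginals, but for general distributions their size grows with the ground set. Bernasconi et al. (2026) show that, for averages over *all* $h$-tuples, a uniform sample of $O(h^2/\varepsilon^2)$ elements suffices for one test function. Our Theorem 3 attains this rate for an arbitrary distribution on tuples.

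Our update rule is a linear tilt, as in the localization schemes of Chen and Eldan (2022). The process of Section 5 is modelled on that of Moran (1958). Backward particle methods (Del Moral et al. 2010) also represent a Markov chain by a few weighted states per step, but their guarantees for long chains assume mixing. We make no such assumption.

## 3 Problem Definition and Baseline

In this section we define sparsifiers, prove the lower bounds, and examine two direct approaches.

### 3.1 Problem Definition

A *database graph* $G$ is a finite directed graph in which each vertex $v$ holds a nonempty set $\mathcal T_v$ of transactions. Each transaction has its own identifier and a set of at most $w$ items. Let $U$ be the set of all transactions, and let $n=|U|$.

Fix a length $l$ and put $h=l+1$. A *transaction sequence* is a tuple $ts=\langle T_1,\dots,T_h\rangle$ with $T_i\in\mathcal T_{v_i}$ for some simple directed path $\langle v_1,\dots,v_h\rangle$. We assume that the set $D_l$ of these sequences is nonempty, and we write $\mu$ for the uniform distribution on it.

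A *pattern* is a tuple $s=\langle X_1,\dots,X_h\rangle$ of itemsets. The sequence $ts$ *contains* $s$ if $X_i\subseteq T_i$ for every $i$. If $A_s$ is the set of sequences containing $s$, the *frequency* of $s$ is $f(s)=\mu(A_s)$. Our upper bounds allow empty itemsets, and our lower bounds use only nonempty ones.

A *weighting* is a vector $x\in\mathbb R_{\ge0}^U$. Its *size* is its number of nonzero entries. Put

$$x^{ts}=\prod_{T\in ts}x_T,\qquad Z(x)=\sum_{ts\in D_l}x^{ts},\qquad \mu_x(ts)=\frac{x^{ts}}{Z(x)},\qquad f_x(s)=\mu_x(A_s).$$

For integer $x$, repeat each transaction $T$ exactly $x_T$ times and remove the vertices left empty. Then $f_x$ is the frequency function of the resulting database graph. Real weights can be scaled and rounded to integers with arbitrarily small loss.

**Example 1 (Recombination).** Let $G$ be a single edge whose endpoints each hold the transactions $(a)$ and $(b)$. Every weighting satisfies

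$$f_x\langle(a)(a)\rangle\,f_x\langle(b)(b)\rangle=f_x\langle(a)(b)\rangle\,f_x\langle(b)(a)\rangle.$$

So no weighting reproduces the sample consisting of $\langle(a)(a)\rangle$ and $\langle(b)(b)\rangle$.

**Problem 1.** Given $G$, $l$ and $\varepsilon\in(0,1)$, find a small *$\varepsilon$-sparsifier*: a weighting $x$ with $Z(x)>0$ and $|f_x(s)-f(s)|\le\varepsilon$ for every pattern $s$.

One sparsifier serves top-$k$ mining for all $k$. Each of its top-$k$ patterns has true frequency at least the $k$-th largest true frequency minus $2\varepsilon$.

Our main result combines Theorems 2, 4 and 6.

**Theorem 1.** *Every database graph has an $\varepsilon$-sparsifier of size $O(h^3w/\varepsilon^2)$. Call a graph layered if its vertices split into sets $V_1,\dots,V_h$ with every edge going from some $V_i$ to $V_{i+1}$. Every layered database graph has an $\varepsilon$-sparsifier of size $O(h^2w/\varepsilon^2)$.*

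*For each fixed integer $r\ge1$, both bounds are optimal up to constant factors in the range*

$$h\ge8,\qquad w\ge4,\qquad (hw)^{-r/2}\le\varepsilon\le1/400.\tag{1}$$

### 3.2 Hardness of Sparsification

The hard graph has $\Omega(hw/\varepsilon^2)$ components. Two lemmas force half of them to be represented to within a constant factor. A third shows that each such component needs $\Omega(h^2)$ vertices.

A *box* in $[d]\times[q]^r$ is a product set $B=B_0\times\dots\times B_r$. We write $z(B)=\sum_{i\in B}z_i$. The first lemma is a standard form of the mixed-norm inequality of Littlewood (1930).

**Lemma 1.** *For $r\ge0$ and every real vector $z$ indexed by $[d]\times[q]^r$, some box satisfies $\|z\|_1\le2(12q)^{r/2}|z(B)|$.*

*Proof.* If $r=0$, take the positive entries or the negative entries. Otherwise write indices as $(i,a)$, where $a\in[q]$ is the last coordinate.

For independent uniform signs $\omega_a$, put $S_i=\sum_a\omega_az_{i,a}$. Since $\mathbb ES_i^4\le3(\mathbb ES_i^2)^2$, Hölder's inequality gives

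$$\mathbb E|S_i|\ge\sqrt{\mathbb ES_i^2/3}\ge\sum_a|z_{i,a}|/\sqrt{3q}.$$

Hence some choice of signs has $\sum_i|S_i|\ge\|z\|_1/\sqrt{3q}$. For one of its two sign classes $B_r$, the vector $z'_i=\sum_{a\in B_r}z_{i,a}$ has $\|z'\|_1\ge\|z\|_1/\sqrt{12q}$. Apply induction to $z'$. ∎

**Lemma 2.** *Assume (1) and let $g\ge h/4$ be an integer. There are $N=\Omega_r(hw/\varepsilon^2)$ tags, each a sequence of $g$ itemsets over the same $w-2$ items, and a family $\mathcal B$ of sets of tags, with these properties.*

1. *Each $B\in\mathcal B$ is the set of tags containing some sequence of $g$ itemsets.*
2. *If $z\in\mathbb R^N$ has $|z(B)|\le2\varepsilon$ for all $B\in\mathcal B$, then $\|z\|_1\le1/96$.*

*Proof.* Put $d=\lfloor hw/16\rfloor\ge hw/32$, $c=10^{-7}/r$ and $q=\lfloor c\,\varepsilon^{-2/r}\rfloor$. Suppose first that $q\ge1$. Index the tags by $[d]\times[q]^r$ and let $\mathcal B$ consist of the boxes. Then $N=dq^r\ge d(c/2)^r/\varepsilon^2$.

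A *slot* is a pair consisting of a position and an item. By (1) we have $rq\le d$, so the number of slots is $g(w-2)\ge hw/8\ge d+rq$. We can therefore assign a distinct slot to each pair $(t,a)$, where $a$ is a possible value of coordinate $t$.

The tag $(a_0,\dots,a_r)$ contains every slot except those of the pairs $(t,a_t)$. A tag lies in $B$ exactly when it contains the slots of all pairs $(t,a)$ with $a\notin B_t$. This proves property 1. Lemma 1 gives property 2, because

$$4\varepsilon(12q)^{r/2}\le4(12c)^{r/2}<1/96.$$

If $q=0$, use the same construction with index set $[d]$. Then $N=d\ge dc^r/\varepsilon^2$, and Lemma 1 gives $\|z\|_1\le4\varepsilon<1/96$. ∎

Now consider two complete directed graphs with nonnegative vertex weights. Let $a_j$ and $a'_j$ be the total weights of their simple paths with $j$ vertices, where a path weighs the product of its vertex weights and $a_0=a'_0=1$. For an integer $b\ge1$, put

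$$u_j=a_j\,a'_{4b-j},\qquad W_t=\sum_{(t-1)b<j\le tb}u_j\quad(t=1,2,3,4).$$

**Lemma 3.** *If the first graph has exactly $m\ge1$ vertices of positive weight, then $W_2W_3\ge(1+1/m)^{b^2}W_1W_4$.*

*Proof.* Let $e_i$ be the $i$-th elementary symmetric polynomial of the $m$ positive weights, and let $E_i=e_i/\binom mi$. Newton's inequalities (Hardy et al. 1952, Theorem 51) state that $E_i^2\ge E_{i-1}E_{i+1}$ for $1\le i<m$. Since $a_i=i!\,e_i$, they give

$$a_i^2\ge\frac{m-i+1}{m-i}\,a_{i-1}a_{i+1}\ge(1+1/m)\,a_{i-1}a_{i+1}.$$

For the same reason, the sequence $a'_i$ is log-concave.

Take $1\le j\le b$ and $3b<k\le4b$ with $u_ju_k>0$. Then $u_j,\dots,u_k$ are all positive. In this range the ratio $u_{i+1}/u_i$ drops by a factor of at least $1+1/m$ at each step.

Each of $u_{j+b}/u_j$ and $u_k/u_{k-b}$ is a product of $b$ consecutive ratios. The second product starts $k-b-j>b$ steps after the first. Hence

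$$u_{j+b}\,u_{k-b}\ge(1+1/m)^{b^2}u_ju_k.$$

This also holds when $u_ju_k=0$. Sum over $j$ and $k$. ∎

**Theorem 2.** *Assume (1). There is a database graph on $w$ items all of whose $\varepsilon$-sparsifiers have size $\Omega_r(h^3w/\varepsilon^2)$. There is a layered one all of whose $\varepsilon$-sparsifiers have size $\Omega_r(h^2w/\varepsilon^2)$.*

*Proof.* Put $b=\lfloor h/8\rfloor\ge h/16$ and $g=h-1-4b\ge h/4$, and take the $N$ tags of Lemma 2. Name two of their items $\alpha$ and $\beta$, and add two new items $\sigma$ and $*$. We add $*$ to every transaction and every pattern itemset below, so that none is empty.

For each tag $i$, build a component from four parts:

- a source vertex holding $M^h$ transactions with itemset $\{\sigma\}$;
- a directed path of $g$ vertices, with one transaction each, spelling tag $i$;
- a complete directed graph $C_i$ on $M$ vertices, each holding one transaction $\{\alpha\}$;
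- a complete directed graph $C'_i$ on $M$ vertices, each holding one transaction $\{\beta\}$.

The source points to the start of the path. The end of the path points to all of $C_i$, and each vertex of $C_i$ points to all of $C'_i$.

A sequence starting at a source follows the tag, visits $j$ vertices of $C_i$ for some $1\le j\le4b$, and ends with $4b-j$ vertices of $C'_i$. As $M\to\infty$, there are $(1+o(1))M^{h+4b}$ such sequences for each pair $(i,j)$. Only $O(M^h)$ sequences start elsewhere.

Let $A_{i,t}$ consist of the sequences starting at source $i$ with $(t-1)b<j\le tb$. Then $\mu(A_{i,t})\to1/(4N)$. Fix $M$ so large that each of these probabilities is within $\varepsilon/N$ of its limit.

For $B\in\mathcal B$, the set $\bigcup_{i\in B}A_{i,t}$ equals $A_s$ for a pattern $s$. This pattern requires $\sigma$ in the first position and selects $B$ in the tag positions. Among the last $4b$ positions, it requires $\alpha$ in position $(t-1)b+1$ and, if $t<4$, requires $\beta$ in position $tb+1$.

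Let $x$ be an $\varepsilon$-sparsifier. For each $t$, the vector $z_i=\mu_x(A_{i,t})-1/(4N)$ therefore has $|z(B)|\le2\varepsilon$ for all $B\in\mathcal B$. By Lemma 2, at most $N/8$ of its entries exceed $1/(12N)$ in absolute value. So at least $N/2$ components satisfy

$$\frac1{6N}\le\mu_x(A_{i,t})\le\frac1{3N}\qquad(t=1,2,3,4).$$

In such a component, these four probabilities are a common positive multiple of the sums $W_t$ of Lemma 3. If $x$ keeps $m$ vertices of $C_i$, then

$$2^{b^2/m}\le(1+1/m)^{b^2}\le4,$$

and so $m\ge b^2/2$. The size of $x$ is thus at least $Nb^2/4=\Omega_r(h^3w/\varepsilon^2)$.

For the layered bound, take $g=h$ and let $G$ consist of $N$ disjoint paths spelling the tags. By Lemma 2, the probabilities that a sparsifier gives these paths are within $\ell_1$-distance $1/96$ of uniform. At least $N/2$ paths therefore keep all their $h$ transactions. ∎

### 3.3 Baseline

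The simplest method keeps each transaction independently with probability $\rho$. On $N$ disjoint paths with one transaction per vertex, the expected number of surviving sequences is $N\rho^h$. To retain even one sequence with probability $1/2$, the method must keep $\Omega(n^{1-1/h})$ transactions in expectation.

Another method samples $O(hw/\varepsilon^2)$ sequences and fits weights to their transactions. Theorem 2 rules this out for large $h$, however the weights are fitted.

## 4 An Adaptive Sampling Method

Our method removes transactions one at a time and reassesses their importance after every change. We describe it, show that it is unbiased, and then bound the size it needs.

### 4.1 The Double-or-Delete Framework

For the current weighting $x$, let $p_T$ be the probability that a sequence drawn from $\mu_x$ uses $T$. Note that $\sum_Tp_T=h$.

> **Algorithm 1: Double or Delete**
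>
> **Input:** $G$, $l$ and an integer $m\ge400h^2$. **Output:** a weighting of size at most $m$.
>
> 1. Set $x_T=1$ for all $T$.
> 2. While the size $j$ of $x$ exceeds $m$:
>    - choose $T$ uniformly among the transactions with $x_T>0$ and $p_T\le2h/j$;
>    - with probability $(1+p_T)/2$ double $x_T$, and otherwise set $x_T=0$.
> 3. Return $x$.

At least $j/2$ transactions are eligible in each round, and each has $p_T\le1/2$. A round multiplies $Z(x)$ by $1\pm p_T$, so $Z(x)$ stays positive. It deletes a transaction with probability at least $1/4$, so the expected number of rounds is at most $4n$.

### 4.2 Unbiased Pattern Frequencies

Fix $A\subseteq D_l$ and condition on the state before a round. Let $Y$ and $Y'$ be the values of $\mu_x(A)$ before and after the round. Put $\Delta=Y'-Y$, and let $\chi$ be the indicator of a deletion.

**Lemma 4.** *We have*

$$\mathbb E\Delta=0,\qquad|\Delta|\le\frac{2h}j,\qquad\mathbb E\Delta^2\le\frac{6h^2Y}{j^2},\qquad\mathbb E[\chi Y']\ge\frac Y4.$$

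*Proof.* Let $y_T$ be the $\mu_x$-probability of the sequences in $A$ that use $T$, and put $c_T=y_T-p_TY$. Given $T$, with probability $(1\pm p_T)/2$ we have

$$Y'=\frac{Y\pm y_T}{1\pm p_T},\qquad\Delta=\frac{\pm c_T}{1\pm p_T}.$$

Thus $\mathbb E[\Delta\mid T]=0$ and $\mathbb E[\Delta^2\mid T]=c_T^2/(1-p_T^2)$.

The number $c_T=(1-p_T)y_T-p_T(Y-y_T)$ is a difference of two numbers in $[0,p_T(1-p_T)]$. Hence $|\Delta|\le p_T\le2h/j$.

Also $c_T=\mathbb E_{\mu_x}[\mathbf 1_{T\in ts}(\mathbf 1_A-Y)]$. By the Cauchy–Schwarz inequality,

$$\sum_{T\text{ eligible}}c_T^2\le\frac{2h}j\sum_T\mathbb E_{\mu_x}\big[\mathbf 1_{T\in ts}(\mathbf 1_A-Y)^2\big]\le\frac{2h^2Y}j.$$

Averaging over at least $j/2$ transactions and using $1-p_T^2\ge3/4$ gives the third claim.

Finally, $\mathbb E[\chi Y'\mid T]=(Y-y_T)/2$. Since $\sum_Ty_T=hY$, the average of $y_T$ over eligible transactions is at most $2hY/j\le Y/2$. ∎

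So $f_x(s)$ is a bounded martingale, and the output satisfies $\mathbb Ef_x(s)=f(s)$ exactly.

### 4.3 Bounding the Sparsifier Size

Call a random probability distribution $\pi$ on $D_l$ *$\tau$-concentrated* if

$$\mathbb E\,e^{\lambda\pi(A)}\le e^{(\lambda+\tau\lambda^2)\mu(A)}\qquad\text{for all }A\subseteq D_l\text{ and }|\lambda|\le1/\tau.\tag{2}$$

**Theorem 3.** *For the output $x$ of Algorithm 1, the distribution $\mu_x$ is $\tau$-concentrated with $\tau=400h^2/m$.*

*Proof.* We may assume $n>m$. Fix $A$ and $|\lambda|\le1/\tau$. For $j\ge m$ define

$$\lambda_j=\lambda+400h^2\lambda^2\Big(\frac1m-\frac1j\Big).$$

Then $\lambda_m=\lambda$, $\lambda_j\le\lambda+\tau\lambda^2$ and $|\lambda_j|\le2|\lambda|$. We show that $e^{\lambda_jY}$ is a supermartingale, where $j$ is the current size.

For $j>m$ put

$$\eta=\lambda_j-\lambda_{j-1}=\frac{400h^2\lambda^2}{j(j-1)}\le\frac1{400h^2}.$$

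A round changes $\lambda_jY$ by $R=\lambda_j\Delta-\eta\chi Y'$. By Lemma 4, $|R|\le4h/(\tau m)+\eta\le1$, so $e^R\le1+R+R^2$. Using Lemma 4 again, together with $\mathbb E(\chi Y')^2\le\mathbb EY'=Y$, we get

$$\mathbb Ee^R\le1+Y\Big(-\frac\eta4+\frac{48h^2\lambda^2}{j^2}+2\eta^2\Big)\le1,$$

because each of the last two terms in the bracket is at most $\eta/8$.

The supermartingale is bounded, and the algorithm stops almost surely with $j=m$. Hence the output satisfies $\mathbb Ee^{\lambda\mu_x(A)}\le e^{\lambda_n\mu(A)}$, which implies (2). ∎

The factor $\mu(A)$ in (2) lets us charge each pattern in proportion to its frequency. This removes any dependence on the number of items.

**Lemma 5.** *Let $\varepsilon,\delta\in(0,1)$, and let $\pi$ be $\tau$-concentrated with*

$$\tau\le\frac{\varepsilon^2}{6(hw+\ln(4/\delta))}.$$

*With probability at least $1-\delta$, every pattern satisfies $|\pi(A_s)-f(s)|\le\varepsilon$.*

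*Proof.* Put $L=\varepsilon^2/(6\tau)\ge1$. For $0<u\le1$,

$$e^{-L/u}\le e^{-L}e^{1-1/u}\le ue^{-L}.\tag{3}$$

Fix $s$, and write $y=f(s)$ and $Y=\pi(A_s)$.

If $y\ge\varepsilon/4$, apply Markov's inequality and (2) with $\lambda=\pm\varepsilon/(4\tau y)$. By (3),

$$\mathbb P(|Y-y|>\varepsilon)\le2e^{-3\varepsilon^2/(16\tau y)}\le2e^{-L/y}\le2ye^{-L}.$$

If $y<\varepsilon/4$, such a deviation implies $Y>\varepsilon$. Apply Markov's inequality to $e^{Y/\tau}-1$. By (2), convexity and (3),

$$\mathbb P(Y>\varepsilon)\le\frac{e^{2y/\tau}-1}{e^{\varepsilon/\tau}-1}\le\frac{4y}\varepsilon\cdot\frac{e^{\varepsilon/(2\tau)}-1}{e^{\varepsilon/\tau}-1}\le\frac{4y}\varepsilon e^{-3L/\varepsilon}\le4ye^{-L}.$$

Each sequence contains at most $2^{hw}$ patterns, so $\sum_sf(s)\le2^{hw}$. The total failure probability is at most $4\cdot2^{hw}e^{-L}\le\delta$. ∎

Theorem 3 and Lemma 5 give the upper bound.

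**Theorem 4.** *With $m=\lceil2400h^2(hw+\ln(4/\delta))/\varepsilon^2\rceil$, Algorithm 1 returns an $\varepsilon$-sparsifier of size at most $m$ with probability at least $1-\delta$.*

Lemma 4, Theorem 3 and Lemma 5 do not use the uniformity of $\mu$. They hold for any distribution $\mu$ on tuples of $h$ distinct transactions, with $\mu_x(ts)$ proportional to $\mu(ts)x^{ts}$. This lets us avoid counting simple paths exactly.

**Theorem 5.** *On acyclic graphs, Algorithm 1 runs in expected polynomial time. On arbitrary graphs, the guarantee of Theorem 4 can be met, with a larger constant in the size, in expected time $(2e)^h\,\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$.*

*Proof.* We have $p_T=1-Z(x')/Z(x)$, where $x'$ is $x$ with its $T$-entry set to zero. So it suffices to evaluate $Z$. In an acyclic graph every walk is a simple path, and dynamic programming over lengths does this. The number of rounds is dominated by a sum of $n$ geometric variables of mean 4, and a weight gains at most one bit per round.

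For arbitrary graphs we use color coding (Alon et al. 1995) in its balanced form (Alon and Gutner 2010). Draw $O(e^h(h\ln n+\ln(2/\delta))/\varepsilon^2)$ uniform $h$-colorings of the vertices. Let $c(ts)$ count the colorings in which the path of $ts$ receives all $h$ colors. One coloring does so with probability $h!/h^h\ge e^{-h}$. By Chernoff's inequality and a union bound over at most $n^h$ paths, with probability at least $1-\delta/2$ every $c(ts)$ is within a factor $1\pm\varepsilon/8$ of their common mean.

Let $\tilde\mu_x(ts)$ be proportional to $c(ts)x^{ts}$. On the event above, $|\tilde\mu_x(A)-\mu_x(A)|\le\varepsilon/3$ for all $A$ and all $x$ with $Z(x)>0$. Run Algorithm 1 for $\tilde\mu$ with parameters $\varepsilon/3$ and $\delta/2$, and apply the triangle inequality. For each coloring, its contribution to $\sum_{ts}c(ts)x^{ts}$ takes $2^h\mathrm{poly}(n)$ operations, by dynamic programming over sets of colors. ∎

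## 5 A Smaller Sparsifier for Layered Graphs

Layered graphs arise when each position of a pattern has its own type of vertex, as in a chain of joins. In such a graph, $\mu_x(ts)$ is a product of factors that each involve at most two consecutive positions. So $(T_1,\dots,T_h)$ is a Markov chain under every weighting. We use this to save a factor of $h$.

### 5.1 A Variance Inequality

Let $T_1,\dots,T_h$ be a finite Markov chain, not necessarily homogeneous, and let $T_0$ be a constant. For a real function $F$ of the whole chain, put

$$F_i=\mathbb E[F\mid T_i],\qquad Q(F)=\sum_{i=1}^h\mathbb E\,\mathrm{Var}(F_i\mid T_{i-1}).$$

The $F_i$ need not form a martingale, since each conditions on a single state. Nevertheless, $Q(F)$ does not grow with $h$.

**Lemma 6.** *We have $Q(F)\le4\,\mathrm{Var}\,F$. If $F$ is a function of a single $T_k$, then also $Q(F)\ge\mathrm{Var}\,F$.*

*Proof.* We may assume $\mathbb EF=0$, so that $F_0=0$. Norms and inner products are those of $L^2$. Put $\psi_i=F_i-\mathbb E[F_i\mid T_{i-1}]$. By the Markov property the $\psi_i$ are martingale differences, so

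$$\Big\|\sum_i\psi_i\Big\|^2=\sum_i\|\psi_i\|^2=Q(F).$$

Conditional expectations are orthogonal projections. Hence

$$2\langle F,\psi_i\rangle=2\|F_i\|^2-2\langle F_{i-1},F_i\rangle=\|F_i\|^2-\|F_{i-1}\|^2+\|F_i-F_{i-1}\|^2.$$

Since $F_{i-1}$ is a function of $T_{i-1}$, we have $\|F_i-F_{i-1}\|\ge\|\psi_i\|$. Summing over $i$ gives

$$Q(F)\le2\Big\langle F,\sum_i\psi_i\Big\rangle\le2\|F\|\sqrt{Q(F)},$$

which proves the first claim.

If $F$ is a function of $T_k$, the Markov property gives $\mathbb E[F_i\mid T_{i-1}]=F_{i-1}$ for $i\le k$. Then $\psi_1+\dots+\psi_k=F$, and so $Q(F)\ge\|F\|^2$. ∎

### 5.2 A Mass Transfer Framework

We work with the unnormalized measure $\nu(ts)=x^{ts}/|D_l|$. Let $\nu(T)$ be the mass of the sequences that use $T$, and define $\mu(T)$ likewise. To *prune* is to set $x_T=0$, repeatedly, while some $T$ has $x_T>0$ and $\nu(T)<\theta$.

> **Algorithm 2: Mass Transfer**
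>
> **Input:** a layered $G$, a step size $\theta$ and a number of rounds $K$. **Output:** a weighting.
>
> 1. Set $x_T=1$ for all $T$, and prune.
> 2. Repeat $K$ times:
>    - choose $i\in[h]$ uniformly, and draw $T_{i-1}$ from its law under $\mu_x$;
>    - draw $T$ and $T'$ independently from the law of $T_i$ given $T_{i-1}$;
>    - if $T\ne T'$, multiply $x_T$ by $1+\theta/\nu(T)$ and $x_{T'}$ by $1-\theta/\nu(T')$;
>    - prune.
> 3. Return $x$.

Pruning keeps the multipliers nonnegative. No sequence uses two transactions of one layer, so a transfer moves mass $\theta$ from $T'$ to $T$ and preserves the total mass.

For $A\subseteq D_l$ and $F=\mathbf 1_A$, the transfer changes $\nu(A)$ by $\Delta=\theta\,(F_i(T)-F_i(T'))$. Put $\kappa=\theta^2/h$. Given the current state, $\Delta$ is symmetric about zero, and

$$|\Delta|\le\theta,\qquad\mathbb E\Delta^2=2\kappa\,Q(\mathbf 1_A).\tag{4}$$

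Here $F_i$ and $Q$ are computed under the current $\mu_x$. The upper bound in Lemma 6 will keep the frequencies stable, and the lower bound will drive most weights to zero.

### 5.3 Bounding the Sparsifier Size

Given $\varepsilon,\delta\in(0,1)$, put

$$\tau=\frac{\varepsilon^2}{24(hw+\ln(4/\delta))},\qquad\theta=\sqrt{\frac{h\tau}{64K}},$$

where $K$ is the least positive integer for which $\theta\le\min\{\tau/2,\varepsilon/(2n)\}$. Then $64\kappa K=\tau$.

**Theorem 6.** *With these parameters, Algorithm 2 returns an $\varepsilon$-sparsifier with probability at least $1-\delta$. It keeps at most $516/\tau$ transactions of each layer in expectation, and it uses polynomially many arithmetic operations. In particular, an $\varepsilon$-sparsifier of size $O(h^2w/\varepsilon^2)$ exists.*

*Proof.* Let $\gamma$ be the sum of the measures removed by pruning so far. Each transaction is pruned at most once, so $\gamma$ has mass at most $n\theta\le\varepsilon/2$. Thus $\nu$ has mass at least $1/2$. Moreover $\pi=\nu+\gamma$ is a probability distribution, and $|\pi(A)-\mu_x(A)|\le\varepsilon/2$ for every $A$.

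*Accuracy.* Fix $A$ and let $Y=\pi(A)$. Pruning does not change $Y$, and initially $Y=\mu(A)$. By (4) and Lemma 6,

$$\mathbb E\Delta^2\le8\kappa\,\mu_x(A)\le16\kappa Y.$$

So for $|\xi|\le1/\theta$, one round satisfies

$$\mathbb Ee^{\xi(Y+\Delta)}\le e^{\xi Y}(1+16\kappa\xi^2Y)\le e^{(\xi+16\kappa\xi^2)Y}.\tag{5}$$

For $|\lambda|\le1/\tau$ and $0\le j\le K$, put $\lambda_j=\lambda+64\kappa j\lambda^2$. Then $|\lambda_j|\le2|\lambda|\le1/\theta$, and $\lambda_j+16\kappa\lambda_j^2\le\lambda_{j+1}$ for $j<K$.

Apply (5) from the last round back to the first. Since $\lambda_K=\lambda+\tau\lambda^2$, the final $\pi$ is $\tau$-concentrated. Lemma 5, with $\varepsilon/2$ in place of $\varepsilon$, proves the first claim.

*Size.* Fix a transaction $T$, and let $P_j$ be the value of $\nu(T)$ after $j$ rounds. This is a nonnegative supermartingale with $P_0\le\mu(T)$. So it ever exceeds $1/4$ with probability at most $4P_0$.

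Suppose $P_j\le1/4$. Then $P_j\le p_T\le1/2$. Applying (4) and Lemma 6 to the event that $T$ is used gives

$$\mathbb E\Delta^2\ge2\kappa\,p_T(1-p_T)\ge\kappa P_j.$$

Pruning only lowers $\nu(T)$, and $\Delta$ is symmetric. Hence, for $0<\xi\le1/\theta$ and conditionally on the current state,

$$\mathbb Ee^{-\xi P_{j+1}}\ge e^{-\xi P_j}\,\mathbb E\cosh(\xi\Delta)\ge e^{-\xi P_j}\Big(1+\frac{\kappa\xi^2P_j}2\Big)\ge e^{-(\xi-\kappa\xi^2/4)P_j}.$$

The last step uses $1+u\ge e^{u/2}$ for $0\le u\le1$.

Put $\xi_j=1/(\theta+\kappa(K-j)/4)$, so that $\xi_j\ge\xi_{j+1}-\kappa\xi_{j+1}^2/4$. It follows that $1-e^{-\xi_jP_j}$, stopped when $P_j$ first exceeds $1/4$, is a nonnegative supermartingale. Its initial value is at most $\xi_0P_0\le256P_0/\tau$.

If $T$ survives and $P_j$ never exceeds $1/4$, then $P_K\ge\theta$, so the final value is at least $1-1/e>1/2$. Therefore

$$\mathbb P(T\text{ survives})\le(512/\tau+4)P_0\le516\,\mu(T)/\tau.$$

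The numbers $\mu(T)$ sum to 1 over each layer, which proves the second claim.

Finally, $K$ is polynomial in $n$, $w$, $1/\varepsilon$ and $\ln(1/\delta)$. All masses and conditional laws come from forward and backward passes over the layers. Taking $\delta=1/4$ and applying Markov's inequality to the size proves the existence claim. ∎

## 6 Conclusion

We have shown that every database graph can be replaced, for mining patterns of a given length, by a reweighted induced subgraph whose size does not depend on the input graph. In the range (1), the optimal number of transactions is $\Theta(h^3w/\varepsilon^2)$ in general and $\Theta(h^2w/\varepsilon^2)$ for layered graphs.

The cubic lower bound uses cycles, and it assumes that the edges between surviving vertices are left unchanged. For general acyclic graphs, and for sparsifiers that may also delete or reweight edges, the optimal size lies between our two bounds and remains open.
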